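# Sampling from a polytope by logarithmically many linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper reduces approximate sampling from a polytope to linear programming. The polytope in $\mathbb R^p$ is given by $n$ inequalities and lies between two known concentric balls. The target density is proportional to $e^{-f}$ on the polytope, with $f$ convex and quadratic; this includes the uniform law. A sample with total variation error $\varepsilon$ is obtained from logarithmically many $\ell_1$-regression problems. Each has $\widetilde O(p)$ variables and, in expectation, $\widetilde O(n)$ rows and nearly the sparsity of the input. The radii, the coefficients of $f$, and $1/\varepsilon$ enter only through logarithms, and neither a warm start nor rounding is needed. With known solvers, the expected number of real arithmetic operations is $\widetilde O(np+p^{2.5})$, which is nearly linear for dense input with $n\ge p^{1.5}$. The proof rests on a localization theorem for the near-minimizers of a convex problem with a Gaussian linear perturbation.

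*AMS Subject Classification:* Primary 65C05, 90C05. Secondary 52A23, 68W20.

## 1 Introduction

For a polytope $\Upsilon=\{\upsilon\in\mathbb R^p:\langle a_i,\upsilon\rangle\le b_i,\ i\le n\}$ and a convex quadratic function $f$, consider two problems:

$$
\text{minimize } f \text{ over }\Upsilon;\qquad\qquad \text{sample from the density}\ \propto e^{-f}\,\mathbb 1_\Upsilon .
$$

This paper asks whether the second problem can be solved in the time needed for linear programming. We show how to do so by minimizing a linearly perturbed objective in slightly more variables.

**Motivation 1: Perturbed optimization and posterior laws.** Spokoiny (2025) describes the solution and the value of a smooth convex problem after a linear term $\langle A,\cdot\rangle$ is added. He observes that his skewness correction is also the one met in Laplace approximation. This suggests taking $A$ random, so that the solution imitates a posterior sample and the value imitates the log-evidence. For this to be useful beyond the nearly Gaussian regime, the imitation must be accurate and the perturbed problem must stay about as cheap as the original one.

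**Motivation 2: Inference under constraints.** Gaussian regression under positivity or shape constraints leads to a Gaussian posterior truncated by linear inequalities. When many constraints are nearly active, Laplace approximation does not apply.

**Motivation 3: Volume and counting.** Uniform sampling is the main tool for volume computation. For order polytopes, these two tasks amount to generating and counting the linear extensions of a partial order; see Stanley (1986).

Since Dyer, Frieze and Kannan (1991), general polynomial-time samplers have been based on Markov chains. From a warm start, the Dikin walk needs $\widetilde O(np)$ steps (Kannan and Narayanan, 2012), and the Hamiltonian method of Gatmiry, Kelner and Vempala (2024) needs $\widetilde O(n^{1/3}p^{4/3})$ steps. Each step solves linear systems built from the constraints. For further progress, see Kook (2026) and Gu, Shi, Tian and Yang (2026).

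In the membership model, Kook and Vempala (2026) use $\widetilde O(p^{2.5})$ queries for a nearly isotropic body. An arbitrary body is rounded first; see Liu, Peng, Stepin and Tang (2026). Vempala (2026) shows that nearly $p^2$ queries are necessary. To our knowledge, none of these methods matches the running time of linear programming.

Sampling by random perturbation is known as perturb-and-MAP (Papandreou and Yuille, 2011) and randomize-then-optimize (Bardsley et al., 2014). Our starting point is the dimensional reduction of Parisi and Sourlas (1979): the solution of a randomly forced elliptic equation on the plane has a Gibbs law at each point. Rigorous versions are due to Klein, Landau and Perez (1984) and Albeverio, De Vecchi and Gubinelli (2020). See also Brydges and Imbrie (2003) for the underlying supersymmetric identity. We need a finite-dimensional version with constraints and an error bound, and we include its proof.

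**Contribution.** Suppose that $\Upsilon$ lies between the balls of radii $1/R$ and $R$ around the origin. Let $f(\upsilon)=\frac12\|D\upsilon\|^2+\langle w,\upsilon\rangle$, where $D$ has at most $n$ rows and $\|D\|,\|w\|\le R$. Let $\mathsf z$ be $n$ plus the number of nonzero entries of $a_1,\dots,a_n$ and $D$. The symbol $\widetilde O$ hides powers of $\log(nR/\varepsilon)$.

Theorem 5.2 produces a sample with total variation error $\varepsilon$ from $O(\log(nR/\varepsilon))$ linear programs of the form $\min_z\|Bz-d\|_1$. Each has $\widetilde O(p)$ variables and, in expectation, $\widetilde O(n)$ rows and $\widetilde O(\mathsf z)$ nonzero entries. The solver is used as a black box. Existing solvers give the following numbers of real arithmetic operations:

$$
\begin{array}{ll}
\widetilde O\bigl(\min\{np,\ \mathsf z\sqrt p\}+p^{2.5}\bigr)&\text{in expectation},\\[3pt]
\widetilde O(n^{2.38})&\text{with probability }0.99 .
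\end{array}
$$

The first bound is optimal up to logarithms for dense input with $n\ge\max\{p^{1.5},3p\}$. It also yields a nearly uniform linear extension of any partial order on $p$ elements in $\widetilde O(p^{2.5})$ expected operations, against the $\widetilde O(p^3)$ of Bubley and Dyer (1999). The integral $\int_\Upsilon e^{-f}$ is estimated with relative error $\varepsilon$ from $O(p/\varepsilon^2)$ runs.

Dimensional reduction alone does not give these bounds. It replaces each inequality by a continuum of inequalities, and a uniform grid fine enough for sampling has polynomially many nodes. An adaptive grid has to be tuned to the mean slack of each inequality under the unknown target law. Our main new tool, Theorem 4.2, removes this obstacle. An iterate that badly underestimates some of the slacks loses much more in the objective than it costs to treat those inequalities on a coarse grid.

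**Organization of the paper.** Section 2 fixes the conditions and defines the perturbed problem. Section 3 describes its solution and its value. Section 4 studies its near-minimizers. Section 5 presents the reduction and its consequences.

## 2 Conditions and the lifted problem

Let $B(r)$ be the Euclidean ball of radius $r$ around the origin, and let $\varepsilon\in(0,1/2]$.

**$(\mathcal P)$** *For a known $R\ge1$, it holds that $B(1/R)\subseteq\Upsilon\subseteq B(R)$. Moreover, $f(\upsilon)=\frac12\|D\upsilon\|^2+\langle w,\upsilon\rangle$, where $D$ has at most $n$ rows and $\|D\|,\|w\|\le R$.*

In particular, $n>p$. Arithmetic on reals, elementary functions, and standard normal draws have unit cost.

Normalize the nonzero rows to $\|a_i\|=1$ and discard any others. Multiply the variable by $\varepsilon/(4R)$, and then replace $b_i$ by $\min(b_i,1)$, which does not change the polytope. With $\Lambda=(4nR/\varepsilon)^4$, we have from now on

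$$
B(1/\Lambda)\subseteq\Upsilon\subseteq B(\varepsilon/4),\qquad 1/\Lambda\le b_i\le1,\qquad \|D\|^2,\ \|w\|\le\Lambda .
$$

Let $\xi$ be standard normal in $\mathbb R^p$. For a convex body $K\subseteq\Upsilon$, put

$$
Z(K)=\mathbb E\,e^{-f(\xi)}\mathbb 1_K(\xi),\qquad \nu_K(d\upsilon)\propto e^{-f(\upsilon)-\|\upsilon\|^2/2}\,\mathbb 1_K(\upsilon)\,d\upsilon,\qquad \nu=\nu_\Upsilon .
$$

The Gaussian factor lies in $[e^{-\varepsilon^2/32},1]$ on $\Upsilon$, so it suffices to sample from $\nu$ with error $\varepsilon/2$. Define the slacks and their means by

$$
s_i(\upsilon)=b_i-\langle a_i,\upsilon\rangle,\qquad \sigma_i=\int s_i\,d\nu .
$$

**Lemma 2.1.** *Every $\sigma_i$ is at least $1/(16\Lambda^2)$. The total variation distance between $\nu$ and its shift by a vector $u$ is at most $7\Lambda^2\|u\|$.*

*Proof.* The log-density of $\nu$ is $3\Lambda$-Lipschitz on $\Upsilon$. Hence $\nu((1-t)\Upsilon)\ge(1-t)^pe^{-3\Lambda t}\ge1-4\Lambda t$. On $(1-t)\Upsilon$ every slack is at least $t/\Lambda$, and $t=1/(8\Lambda)$ gives the first claim. For $t=\Lambda\|u\|\le 1$, the set $(1-t)\Upsilon+u$ lies in $\Upsilon$. The two densities therefore overlap in mass at least $(1-4\Lambda t)e^{-3\Lambda\|u\|}$. ∎

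Below, $C,c>0$ are absolute constants that may change from line to line. We set

$$
m=\lceil C_0\log\Lambda\rceil,\qquad L=m^2,
$$

and write $\mathrm{poly}$ for a quantity bounded by $C(\Lambda m)^C$. The absolute constant $C_0$ is chosen last and large. Thus $\mathrm{poly}\cdot e^{-cm}\le e^{-cm/2}$ in each of the finitely many places where this is needed.

Log-concavity is preserved by linear images and by conditioning on convex sets. We use three further facts; see Brazitikos et al. (2014) for the first two.

- **(L1)** A real log-concave variable $\eta$ with $\mathbb E\eta^2=1$ satisfies $\mathbb P(|\eta|\le t)\le Ct$ and $\mathbb P(|\eta|\ge t)\le Ce^{-ct}$. In particular, $\mathbb E|\eta|\ge c$.
- **(L2)** A log-concave density $q$ on $\mathbb R^r$ with barycenter $z_0$ satisfies $\sup q\le e^rq(z_0)$ (Fradelizi's inequality).
- **(L3)** An isotropic log-concave density on $\mathbb R^r$ is bounded by $C^r$. This is the slicing theorem of Klartag and Lehec (2025), which builds on a bound of Guan.

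Now we define the lifted problem. Let $\mathbb T=\mathbb R^2/L\mathbb Z^2$ carry Lebesgue measure. For functions on $\mathbb T$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. Let $(e_j)$ be the real orthonormal Fourier basis, with frequencies $k_j\in(2\pi/L)\mathbb Z^2$. Put $G=(1-\Delta)^{m/2}$. The Cauchy–Schwarz inequality for Fourier series gives

$$
\|u\|_\infty\le C\|(1-\Delta)u\|,\qquad \|u\|_\infty+\|\nabla u\|_\infty\le C\|Gu\| . \tag{2.1}
$$

Let $\mathscr P$ be the span of the $e_j$ with $|k_j|\le1$, and let $\Pi$ be the orthogonal projection onto it. Its dimension is $N\le m^4$. With independent standard normal vectors $\xi_j\in\mathbb R^p$, define

$$
\gamma_\infty=\sqrt{4\pi m}\,\sum_j(1+|k_j|^2)^{-(m+1)/2}\,\xi_je_j,\qquad \gamma=\Pi\gamma_\infty .
$$

Both fields are stationary, and the covariance of $G\gamma$ is at most $4\pi m$ times the identity. For $\phi\in\mathscr P^p$, put

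$$
g(\phi)=\int_{\mathbb T}f(\phi(x))\,dx+\tfrac12\|G(\phi-\gamma)\|^2 .
$$

Up to a constant, $g$ is the integrated objective plus the quadratic penalty $\frac12\|G\phi\|^2$ plus the linear perturbation $\langle A,\phi\rangle$ with $A=-G^2\gamma$.

Let $\phi_K$ and $V(K)$ be the solution and the value of

$$
\min\{g(\phi):\ \phi\in\mathscr P^p,\ \phi(\mathbb T)\subseteq K\}.
$$

We call $\phi\in\mathscr P^p$ *feasible* if $\phi(\mathbb T)\subseteq\Upsilon$. Write $\phi^*=\phi_\Upsilon$, and let $\mathcal E(\phi)=g(\phi)-g(\phi^*)$ be the excess. By strong convexity, every feasible $\phi$ satisfies

$$
\|G(\phi-\phi^*)\|^2\le2\,\mathcal E(\phi). \tag{2.2}
$$

## 3 Solution and value under a Gaussian linear perturbation

The choice of $\gamma$ is explained by the unconstrained quadratic case $f(\upsilon)=\lambda\upsilon^2/2$ with $p=1$. The variance of the minimizer at a point is then a Riemann sum for

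$$
\frac1{4\pi^2}\int_{\mathbb R^2}\frac{4\pi m(1+|k|^2)^{m-1}}{\{(1+|k|^2)^m+\lambda\}^2}\,dk=\frac1{1+\lambda},
$$

which is the Gibbs variance for every $\lambda\ge0$.

### 3.1 A smooth objective

Let $h:\mathbb R^p\to\mathbb R$ be convex with a $\beta$-Lipschitz gradient and $\|\nabla h(0)\|\le\beta$, where $\beta\ge p$. Put $U=h+\frac12\|\cdot\|^2$, $\nu_h\propto e^{-U}$, and $Z_h=\mathbb Ee^{-h(\xi)}$. At first, assume also that all derivatives of $h$ of order at least two exist and are bounded.

For a continuous $v:\mathbb T\to\mathbb R^p$, the equation

$$
\phi+G^{-2}\nabla h(\phi)=v \tag{3.1}
$$

has a unique continuous solution $\phi=\Phi(v)$. Indeed, it says that $u=\phi-v$ minimizes the strongly convex functional $\int h(v+u)+\frac12\|Gu\|^2$.

Write $\mathbb F(x)=\nabla^2h(\phi(x))\succeq0$. By the inverse function theorem, $\Phi$ is smooth in the supremum norm, and

$$
\Phi'=(1+G^{-2}\mathbb F)^{-1}=1-(G^2+\mathbb F)^{-1}\mathbb F,\qquad \|\Phi'\|\le C\beta L . \tag{3.2}
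$$

The bound follows from (2.1) and $\|G(G^2+\mathbb F)^{-1}u\|\le\|u\|$. The second derivative of $\Phi$ is bounded as well.

**Lemma 3.1.** *Let $\phi=\Phi(\gamma_\infty)$. For every smooth bounded $1$-Lipschitz function $\psi$ and every $l\le p$,*

$$
\bigl|\mathbb E\,\psi(\phi(0))\,\partial_lU(\phi(0))-\mathbb E\,\partial_l\psi(\phi(0))\bigr|\le C\beta e^{-m/20}.
$$

*Proof.* Regard $\Psi=\psi(\phi(0))$ and $Y_y=\partial_lU(\phi(y))$ as functions of $\gamma_\infty$, and put $\Gamma(y)=\mathbb E\Psi Y_y$. We compute $\nabla\Gamma$ and then integrate.

Extend $\mathbb F$ periodically. Lemma A.1 provides a function $r$ on $\mathbb R^2$ with

$$
(G^2+\mathbb F)r=\nabla\psi(\phi(0))\,\delta_0,\qquad \|r(z)\|\le e^{-|z|/(4m)} . \tag{3.3}
$$

Let $r_0$ be the periodization of $r$, and let $r_a$ be the periodization of $z_ar(z)$ for $a=1,2$. For smooth $v$, we have $(G^2+\mathbb F)\Phi'v=G^2v$. Hence the derivative of $\Psi$ is $\Psi'[v]=\langle r_0,G^2v\rangle$.

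The commutator of $G^2$ with multiplication by $z_a$ is $-2m(1-\Delta)^{m-1}\partial_a$, and $z_a\delta_0=0$. Therefore (3.3) gives $(G^2+\mathbb F)r_a=-2m(1-\Delta)^{m-1}\partial_ar_0$, that is,

$$
r_a=-2m\,\Phi'\bigl[(1-\Delta)^{-1}\partial_ar_0\bigr]. \tag{3.4}
$$

Write $\gamma_\infty=\sum_\alpha\zeta_\alpha v_\alpha$ with scalar standard normal $\zeta_\alpha$ and scaled Fourier modes $v_\alpha$. Here $\sum_\alpha\|v_\alpha\|_{C^1}<\infty$. As $\Phi$ commutes with translations, $\partial_{y_a}Y_y=Y_y'[\partial_a\gamma_\infty]$. Gaussian integration by parts yields

$$
\partial_a\Gamma(y)=\sum_\alpha\mathbb E\,\Psi'[v_\alpha]\,Y_y'[\partial_av_\alpha]+\sum_\alpha\mathbb E\,\Psi\,Y_y''[v_\alpha,\partial_av_\alpha].
$$

In the second sum, the cosine and the sine of each frequency cancel, because $Y_y''$ is symmetric. In the first sum,

$$
\sum_\alpha\Psi'[v_\alpha]\,\partial_av_\alpha=4\pi m(1-\Delta)^{-1}\partial_ar_0 .
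$$

Together with (3.4), this gives

$$
\nabla\Gamma(y)=-2\pi\sum_{z\in y+L\mathbb Z^2}z\,\rho(z),\qquad \rho(z)=\mathbb E\bigl[(I+\mathbb F(z))r(z)\bigr]_l . \tag{3.5}
$$

Next, test (3.3) against $1$ and $|z|^2$, which the exponential decay permits. Since $G^2|z|^2=|z|^2-4m$,

$$
\int_{\mathbb R^2}\rho=\mathbb E\,\partial_l\psi(\phi(0)),\qquad \int_{\mathbb R^2}|z|^2\rho=4m\,\mathbb E\int_{\mathbb R^2}[r]_l .
$$

Integrating (3.1) gives $\int_{\mathbb T}Y_y\,dy=\int_{\mathbb T}[\gamma_\infty]_l$. Integration by parts in the constant mode then shows that

$$
\int_{\mathbb T}\Gamma=4\pi m\,\mathbb E\int_{\mathbb R^2}[r]_l=\pi\int_{\mathbb R^2}|z|^2\rho . \tag{3.6}
$$

Let $\mathbb B$ be the disc of radius $L/4$ around $0$, and let $\approx$ mean equality up to $C\beta m^Ce^{-m/16}$. By (3.3) and (3.5), $\nabla\Gamma\approx-2\pi y\rho(y)$ on $\mathbb B$ and $\nabla\Gamma\approx0$ outside $\mathbb B$. Thus $\Gamma\approx\Gamma_\infty$ outside $\mathbb B$ for some constant $\Gamma_\infty$. Integration along rays and the divergence theorem give

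$$
\Gamma(0)-\Gamma_\infty\approx-\int_{\mathbb B}\frac{\langle y,\nabla\Gamma\rangle}{2\pi|y|^2}\approx\int_{\mathbb R^2}\rho,
\qquad
\int_{\mathbb T}(\Gamma-\Gamma_\infty)\approx-\frac12\int_{\mathbb B}\langle y,\nabla\Gamma\rangle\approx\pi\int_{\mathbb R^2}|z|^2\rho .
$$

The second relation and (3.6) imply $\Gamma_\infty\approx0$. The first relation is then the assertion. ∎

Let $\phi_h$ and $V_h$ be the minimizer and the minimum of $\int h(\phi)+\frac12\|G(\phi-\gamma)\|^2$ over $\mathscr P^p$. We write $W_2$ for the Wasserstein distance between laws.

**Theorem 3.2.** *Let $h$ be convex with a $\beta$-Lipschitz gradient, $\|\nabla h(0)\|\le\beta$, and $\beta\ge p$. Then for every $x\in\mathbb T$,*

$$
W_2(\phi_h(x),\nu_h)+\bigl|\mathbb EV_h+L^2\log Z_h\bigr|\le C\beta^Ce^{-cm}.
$$

*Proof.* Symmetric mollifications of $h$ converge to $h$ uniformly, so we may assume the additional smoothness used above. By stationarity, take $x=0$.

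The map $\Phi$ sends the constant $\nabla h(0)$ to zero. By (3.2), the fourth moment of $\Phi(\gamma_\infty)(0)$ is therefore at most $C(\beta m)^C$. Lemmas 3.1 and A.2 give the claimed $W_2$ bound for $\Phi(\gamma_\infty)(0)$.

Restriction to $\mathscr P^p$ acts as one more linear perturbation. Indeed, the stationarity equation for $\phi_h$ reads

$$
\phi_h=\Phi\bigl(\gamma+G^{-2}(1-\Pi)\nabla h(\phi_h)\bigr).
$$

Monotonicity of $\nabla h$ gives $\|G\phi_h\|\le\|G\gamma\|+\beta L$. By (2.1),

$$
\|G^{-2}(1-\Pi)u\|_\infty\le C2^{-m/2}\|u\|,\qquad \mathbb E\|\gamma_\infty-\gamma\|_\infty^2\le CpmL^22^{-m}.
$$

Now (3.2) yields $\mathbb E\|\phi_h-\Phi(\gamma_\infty)\|_\infty^2\le C\beta^Ce^{-cm}$. This proves the bound for the solution.

For the value, differentiate $V_{th}$ and $\log Z_{th}$ in $t\in[0,1]$. Both vanish at $t=0$, so

$$
\mathbb EV_h=L^2\int_0^1\mathbb E\,h(\phi_{th}(0))\,dt,\qquad -\log Z_h=\int_0^1\!\!\int h\,d\nu_{th}\,dt .
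$$

Compare the integrands using the $W_2$ bound for $th$ and the inequality $|h(y)-h(y')|\le\beta(1+\|y\|+\|y'\|)\|y-y'\|$. ∎

### 3.2 Convex constraints

**Theorem 3.3.** *There is an absolute constant $c_1\in(0,1/2]$ with the following property. Let $K\subseteq\Upsilon$ be a convex body containing a ball of radius $\varrho=(\Lambda m)^{-4}$. Then for every $x\in\mathbb T$,*

$$
W_2(\phi_K(x),\nu_K)+\bigl|\mathbb EV(K)+L^2\log Z(K)\bigr|\le e^{-c_1m}.
$$

*Proof.* Let $\upsilon_0$ be the center of the ball, and let $d_K$ be the distance to $K$. Apply Theorem 3.2 to $h=f+\beta d_K^2/4$ with $\beta=e^{c'm}$. For a small absolute constant $c'$, its error is at most $e^{-cm}$. It remains to remove the penalty on both sides.

Comparing $\phi_h$ with the constant function $\upsilon_0$ gives

$$
\|G\phi_h\|^2+\beta\int d_K^2(\phi_h)\le\mathsf r^2,\qquad \mathsf r=\mathrm{poly}\cdot(1+\|G\gamma\|).
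$$

By (2.1), the function $d_K\circ\phi_h$ is bounded by $C\mathsf r$ and is $C\mathsf r$-Lipschitz. If $d$ is its maximum, then it exceeds $d/2$ on a disc of radius $cd/\mathsf r$. Hence $d\le C\mathsf r\beta^{-1/4}$.

For $t=\min(1,d/\varrho)$, the function $\phi'=(1-t)\phi_h+t\upsilon_0$ takes values in $K$. Consequently,

$$
g(\phi_h)\le V_h\le V(K)\le g(\phi')\le g(\phi_h)+\mathrm{poly}\cdot\mathsf r^3\beta^{-1/4}.
$$

Also, $\|G(\phi'-\phi_K)\|^2\le2\{g(\phi')-V(K)\}$. So both $\mathbb E|V(K)-V_h|$ and $\mathbb E\|\phi_K-\phi_h\|_\infty^2$ are at most $e^{-cm}$.

Next, the set $\{d_K\le\beta^{-1/4}\}$ lies in the dilation of $K$ about $\upsilon_0$ with ratio $1+\beta^{-1/4}/\varrho$. Its contribution to $Z_h$ is at most $(1+\mathrm{poly}\cdot\beta^{-1/4})Z(K)$. Its complement contributes at most $\exp(\Lambda^2/2-\sqrt\beta/4)$, while $Z(K)\ge e^{-\mathrm{poly}}$. Thus $1\le Z_h/Z(K)\le1+e^{-cm}$.

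Since $\nu_K$ is $\nu_h$ conditioned on $K$, the two laws are $e^{-cm}$-close in total variation. The $1$-strongly log-concave law $\nu_h$ gives mass at least $1/2$ to $B(1)$, so its fourth moment is at most $C$. Hence $W_2(\nu_h,\nu_K)\le e^{-cm}$. ∎

## 4 Localization of near-minimizers

### 4.1 A volume inequality

Suppose that conditioning on a convex set of mass $e^{-\kappa}$ makes certain slacks very small. The next result shows that the same slacks can be kept away from zero at a far smaller cost. The small-ball step in its proof is a standard use of slicing; compare Dafnis and Paouris (2010).

**Theorem 4.1.** *Let*

- *$\mathcal C\subseteq\Upsilon$ be a convex body with $\nu(\mathcal C)=e^{-\kappa}\le1/2$;*
- *$J$ be the set of all $i$ with $\nu(s_i\le\sigma_i/m^2\mid\mathcal C)\ge1/2$.*

*Then the polytope*

$$
\mathcal C^\sharp=\{\upsilon\in\Upsilon:\ s_i(\upsilon)\le m\sigma_i\ \text{ for all } i,\quad s_i(\upsilon)\ge\sigma_i/m\ \text{ for } i\in J\}
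$$

*satisfies $\nu(\mathcal C^\sharp)\ge e^{-25\kappa/m}$.*

*Proof.* Choose affine coordinates in which $X\sim\nu$ is isotropic. Then $s_i(X)/\sigma_i=1-\langle u_i,X\rangle$, and $\|u_i\|\le C$ by (L1).

Let $\Sigma$ be the covariance of $X$ given $\mathcal C$. Let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalues at most $\lambda$, a small absolute constant. Write $P$ for the projection onto $E$, and put $r=\dim E$.

Given $\mathcal C$, the vector $PX$ lies in a fixed ball of radius $\sqrt{2\lambda r}$ with probability at least $1/2$. By (L3),

$$
e^{-\kappa}/2\le(C\sqrt\lambda)^r\le e^{-r}.
$$

Hence $r\le2\kappa$.

For $i\in J$, (L1) under the conditional law gives $\langle u_i,\Sigma u_i\rangle\le Cm^{-4}$. Therefore $\|(1-P)u_i\|\le Cm^{-2}$. By (L1) and a union bound, the convex event

$$
\mathcal G=\{s_i(X)\le m\sigma_i\ \text{ for all } i,\quad |\langle(1-P)u_i,X\rangle|\le1/m\ \text{ for } i\in J\}
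$$

has probability at least $1-e^{-cm}$. If $r=0$, this finishes the proof.

Otherwise, let $q$ be the log-concave density of $PX$ given $\mathcal G$, with support $M$ and barycenter $z_0$. For $i\in J$, we have $\langle u_i,z\rangle\le1+1/m$ on $M$. Also, $|\langle u_i,z_0\rangle|\le C\,\mathbb P(\mathcal G^c)^{1/2}\le1/4$.

Put $t=4/m$ and $M_t=(1-t)M+tz_0$. On $M_t$, it holds that $\langle u_i,z\rangle\le1-2/m$. So $\mathcal G\cap\{PX\in M_t\}$ implies $X\in\mathcal C^\sharp$. Finally, log-concavity and (L2) give

$$
\int_{M_t}q\ \ge\ (1-t)^r\int_Mq(z)^{1-t}q(z_0)^t\,dz\ \ge\ (1-t)^re^{-rt}\ \ge\ e^{-24\kappa/m}.
$$

As $\kappa\ge\log2$, we have $\mathbb P(\mathcal G)\ge e^{-\kappa/m}$, and the claim follows. ∎

### 4.2 A comparison point for every feasible point

For $s\in\mathscr P$, let $\bar s$ be its average over $\mathbb T$. If $s\ge0$, its complex Fourier coefficients are bounded by $\bar s$. Hence

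$$
s\le m^4\bar s,\qquad\|\nabla^2s\|_\infty\le m^4\bar s . \tag{4.1}
$$

For a dyadic square $Q$ of $\mathbb T$ with side $h_Q$, put $\delta_Q=8m^4h_Q^2$. Let $\mathcal Q$ be the family of dyadic squares with $\delta_Q\le m^{-3}$. Define

$$
H(s)=\sum_{Q\in\mathcal Q}\ \sum_{v\text{ a corner of }Q}\bigl(\bar s-s(v)/\delta_Q\bigr)_+ . \tag{4.2}
$$

This functional is convex and positively homogeneous, and it is finite when $s>0$. Section 5 shows that $H(s)/\bar s$ controls the number of grid nodes needed to certify that $s$ is positive.

Put $\varepsilon_1=e^{-c_1m/2}$ and $\mu_0=\Lambda^3m^8$.

**Theorem 4.2.** *There are an absolute constant $c_2\in(0,1/2]$, an event $\Omega$ with $\mathbb P(\Omega)\ge1-e^{-c_2m}$, and random variables $\mathcal N_i\ge0$ with $\mathbb E\mathcal N_i\le Cm^{10}$ such that the following holds on $\Omega$. First, $\|G\gamma\|\le\Lambda m^4$. Second, for every feasible $\phi$ with $\tau_i=\overline{s_i\circ\phi}>0$ for all $i$, there is a feasible $\phi^\dagger$ with*

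$$
\mathcal E(\phi^\dagger)\le\mathcal E(\phi)/20+\varepsilon_1\mu_0 , \tag{4.3}
$$

*whose slacks $s_i^\dagger=s_i\circ\phi^\dagger$ satisfy, for every $i$,*

$$
\overline{s_i^\dagger}\le m^8\tau_i\quad\text{or}\quad\min s_i^\dagger\ge3m^{-3}\,\overline{s_i^\dagger}, \tag{4.4}
$$

$$
H(s_i^\dagger)\le m^8\tau_i\,\mathcal N_i . \tag{4.5}
$$

*Proof.* *Concentration of the value.* For a convex body $K\subseteq\Upsilon$, write $\mathcal E(K)=V(K)-V(\Upsilon)$. As a function of $G\gamma$, this is a difference of two Moreau envelopes, with gradient $G(\phi^*-\phi_K)$. By (2.2), $\sqrt{\mathcal E(K)}$ is $1$-Lipschitz in $G\gamma$. If $K$ contains a ball of radius $\varrho$, then Theorem 3.3 and Gaussian concentration give, for $t\ge1$,

$$
\mathbb P\Bigl(\Bigl|\sqrt{\mathcal E(K)}-L\sqrt{\log(1/\nu(K))}\Bigr|>C\sqrt{mt}\Bigr)\le2e^{-t}. \tag{4.6}
$$

For $I\subseteq\{1,\dots,n\}$, put

$$
\mathcal C_I=\{\upsilon\in\Upsilon:\ s_i(\upsilon)\le\sigma_i/m^2\ \text{ for } i\in I\},\qquad\nu(\mathcal C_I)=e^{-\kappa_I}.
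$$

Call a nonempty $I$ *admissible* if $\kappa_I\ge|I|\log2$ and $\mathcal C_I$ contains a ball of radius $\varrho$. This property does not depend on $\gamma$. The polytope $\mathcal C_I^\sharp$ of Theorem 4.1 contains the ball of radius $\min_i\sigma_i/2\ge\varrho$ around the barycenter $\upsilon_\nu$ of $\nu$.

Apply (4.6) to $\mathcal C_I$ and $\mathcal C_I^\sharp$ with $t=m|I|$. The total failure probability is at most $\sum_{j\ge1}4n^je^{-jm}\le e^{-m/2}$. Outside this event, every admissible $I$ satisfies

$$
\sqrt{\mathcal E(\mathcal C_I)}\ge(m^2-Cm)\sqrt{\kappa_I},\qquad\sqrt{\mathcal E(\mathcal C_I^\sharp)}\le(5m^{3/2}+Cm)\sqrt{\kappa_I}.
$$

In particular,

$$
\mathcal E(\mathcal C_I^\sharp)\le\mathcal E(\mathcal C_I)/10 . \tag{4.7}
$$

*The event $\Omega$.* By Jensen's inequality, (L1), and Theorem 3.3,

$$
\mathbb P\bigl(\overline{s_i\circ\phi^*}>m\sigma_i\bigr)\le\mathbb E\bigl(s_i(\phi^*(0))/\sigma_i-m+1\bigr)_+\le e^{-cm}.
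$$

A chi-square tail bound gives $\mathbb P(\|G\gamma\|>\Lambda m^4)\le e^{-m}$. Let $\Omega$ be the event that (4.7) holds for all admissible $I$, that $\overline{s_i\circ\phi^*}\le m\sigma_i$ for all $i$, and that $\|G\gamma\|\le\Lambda m^4$. On $\Omega$, every constant feasible function has excess at most $\mu_0$.

*The variables $\mathcal N_i$.* Let $\mathcal N_i$ count the pairs $(Q,v)$ in (4.2) with

$$
m\delta_Q>\varepsilon_1,\qquad s_i(\phi^*(v))<3m\delta_Q\sigma_i . \tag{4.8}
$$

Suppose the first inequality holds. By Theorem 3.3 and (L1), the second has probability at most

$$
Cm\delta_Q+e^{-2c_1m}(m\delta_Q\sigma_i)^{-2}\le Cm\delta_Q .
$$

The dyadic level of $Q$ contains $8m^8/\delta_Q$ squares, and $O(m)$ levels are involved. Hence $\mathbb E\mathcal N_i\le Cm^{10}$.

*The comparison point.* Given $\phi$, let $S=\{i:\tau_i<\sigma_i/m^7\}$. If $S$ is empty, put $\phi^\sharp=\phi^*$.

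Otherwise, (4.1) gives $s_i\circ\phi\le\sigma_i/m^3$ for $i\in S$, so $\phi$ takes values in $\mathcal C_S$. Since $s_i\le2$ on $\Upsilon$, the set $\mathcal C_S$ also contains $(1-t)\phi(0)+tB(1/\Lambda)$ for $t=\min_i\sigma_i/(4m^2)$. This ball has radius at least $\varrho$.

Start from $I=\emptyset$, and add an index $i\in S$ to $I$ as long as one exists with $\nu(s_i\le\sigma_i/m^2\mid\mathcal C_I)<1/2$. By (L1), at least one index is added. Each addition at least halves the mass of $\mathcal C_I$, so the final $I$ is admissible. By the stopping rule, $S$ lies in the set $J$ of Theorem 4.1 for $\mathcal C_I$. Put $\phi^\sharp=\phi_{\mathcal C_I^\sharp}$. As $\phi$ takes values in $\mathcal C_I$, inequality (4.7) gives $\mathcal E(\phi^\sharp)\le\mathcal E(\phi)/10$.

In both cases, define

$$
\phi^\dagger=(1-\varepsilon_1)\frac{\phi^*+\phi^\sharp}2+\varepsilon_1\upsilon_\nu .
$$

Convexity gives (4.3), and $\overline{s_i^\dagger}\le m\sigma_i$ for all $i$.

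For $i\in S$, we have $s_i^\dagger\ge\sigma_i/(3m)$. This gives the second alternative in (4.4), and also $H(s_i^\dagger)=0$.

For $i\notin S$, the first alternative holds, and every term of $H(s_i^\dagger)$ is at most $m^8\tau_i$. Since $s_i^\dagger\ge s_i\circ\phi^*/3+\varepsilon_1\sigma_i$, a term can be nonzero only under (4.8). This proves (4.5). ∎

## 5 Reduction to linear programming

### 5.1 A polyhedral model of one constraint

Fix a positive $s\in\mathscr P$, and put $\tau=\bar s$. Start from the largest squares in $\mathcal Q$. Split a square $Q$ into four whenever one of its corners satisfies $s(v)<m^9\delta_Q\tau$, and continue recursively. Let $\mathcal T$ be the finite tree of visited squares. Its leaves cover $\mathbb T$.

Let $H_s$ be the sum (4.2) restricted to $Q\in\mathcal T$. For $s'\in\mathscr P$, let $\hat s'_j$ be the coefficients of the nonconstant functions $\cos\langle k,x\rangle$ and $\sin\langle k,x\rangle$ in $s'$. Define

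$$
\operatorname{pen}_s(s')=\frac1\tau\Bigl\{\bigl(\tfrac\tau2-\overline{s'}\bigr)_++\sum_{j,\pm}\bigl(\pm\hat s'_j-2\overline{s'}\bigr)_++\sum_{Q\text{ a leaf}}\ \sum_{v\text{ a corner of }Q}\bigl(3\overline{s'}-s'(v)/\delta_Q\bigr)_+\Bigr\}.
$$

**Lemma 5.1.**

*(a) The tree has at most $m^C(1+H(s)/\tau)$ squares. Each of them satisfies $\delta_Q\ge m^{-10}\min s/\tau$.*

*(b) If $\operatorname{pen}_s(s')\le m^{-2}$, then $\overline{s'}\ge(\frac12-m^{-2})\tau$ and $s'\ge\delta_Q\overline{s'}$ on every leaf $Q$. Consequently, $s'>0$ and $H(s')=H_s(s')$.*

*(c) If $s^\dagger\in\mathscr P$ is nonnegative and satisfies (4.4) with $\tau_i=\tau$, then $\operatorname{pen}_s((s+s^\dagger)/2)=0$. In particular, $\operatorname{pen}_s(s)=0$.*

*Proof.* (a) A nonnegative function satisfies $|\nabla s|^2\le2s\|\nabla^2s\|_\infty$. With (4.1), this gives

$$
s(x)\le2s(v)+m^4\tau|x-v|^2 .
$$

Choose $j$ with $8m^9\le4^j<32m^9$. Suppose that a split square has an ancestor $Q'\in\mathcal Q$ exactly $j$ levels above it. Then $s\le\delta_{Q'}\tau/2$ on $Q'$, so $Q'$ contributes at least $\tau$ to $H(s)$. Each $Q'$ is charged at most $4^j$ times, and the first $j$ levels contain at most $m^C$ squares. This proves the size bound. The bound on $\delta_Q$ follows from the splitting rule.

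(b) The first term of the penalty gives the bound on $\overline{s'}$. Every term in the braces is then at most $\tau/m^2\le\overline{s'}$. Hence $|\hat s'_j|\le3\overline{s'}$, and $s'(v)\ge2\delta_Q\overline{s'}$ at the corners of each leaf. The error of bilinear interpolation on $Q$ is at most

$$
\tfrac14h_Q^2\|\nabla^2s'\|_\infty\le\tfrac34m^4h_Q^2\,\overline{s'}\le\delta_Q\overline{s'} .
$$

So $s'\ge\delta_Q\overline{s'}$ on the leaf, and all terms of (4.2) belonging to its descendants vanish.

(c) The function $s'=(s+s^\dagger)/2$ is nonnegative with average at least $\tau/2$. So the first two groups of terms vanish. At a corner of a leaf, $s(v)\ge m^9\delta_Q\tau$. Under either alternative in (4.4), it follows that $s(v)+s^\dagger(v)\ge3\delta_Q(\tau+\overline{s^\dagger})$. ∎

### 5.2 The main result

An *$\ell_1$-solver* receives a matrix $B$, a vector $d$, and an accuracy $\mu>0$. It returns $z$ with $\|Bz-d\|_1\le\min_{z'}\|Bz'-d\|_1+\mu$.

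**Theorem 5.2.** *Let*

- *the polytope $\Upsilon$ and the function $f$ satisfy $(\mathcal P)$;*
- *$\varepsilon\in(0,1/2]$ and $\ell=\log(nR/\varepsilon)$.*

*Then a randomized algorithm with $O(\ell)$ calls to an $\ell_1$-solver returns a point whose law is within $\varepsilon$ in total variation of the law with density proportional to $e^{-f}\mathbb 1_\Upsilon$.*

*Moreover, there is a random variable $\mathcal W$ with $\mathbb E\mathcal W=O(\ell^C)$ and $\log\mathcal W=O(\ell)$ such that every call has $O(\ell^4p)$ variables, at most $\mathcal Wn$ rows, and at most $\mathcal W\mathsf z$ nonzero entries. The entries and the inverse accuracy are at most $e^{O(\ell^2)}$. The remaining work is $O(\mathcal W\mathsf z)$ real arithmetic operations.*

*Proof.* *The algorithm.* Draw $\gamma$, and abort if $\|G\gamma\|>\Lambda m^4$. An aborted run returns the origin.

Since $G$ fixes constants, we can write $g=g_0+\frac12\sum_j\lambda_j^2$. Here $g_0$ does not depend on $\phi$, and the affine functions $\lambda_j(\phi)$ are the Fourier coordinates of $G(\phi-\gamma+w)$ and of $D\phi$. There are at most $(n+p)N$ of them. For feasible $\phi$,

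$$
\sum_j\lambda_j(\phi)^2\le2^m\,\mathrm{poly}\le e^m,\qquad\text{so}\quad|\lambda_j(\phi)|\le2^{m-1}. \tag{5.1}
$$

Let $\chi$ be the piecewise linear interpolant of $u^2$ at the knots $0$ and $\pm2^j$, $|j|\le m$, continued linearly. Then

$$
u^2\le\chi(u)\le2u^2+4^{-m}\quad(|u|\le2^m),\qquad\chi(u)\ge2^m|u|\quad(|u|\ge2^m). \tag{5.2}
$$

Let $\mathsf z_i$ be the number of nonzero entries of $a_i$, and put $\omega_i=1/n+\mathsf z_i/\mathsf z$. Then $\sum_i\omega_i\le2$. Put $\mu_t=(3/4)^t\mu_0$. Let $T$ be the largest integer with $(3/4)^T\ge\varepsilon_1$, so that $T\le m$.

Start with $\phi_0=0$. Given $\phi_t$ with positive slacks, define

$$
\tau_i=\overline{s_i\circ\phi_t},\qquad M_t=\sum_i\omega_i\,H(s_i\circ\phi_t)/\tau_i .
$$

Abort if $M_t>e^{c_2m}$. Otherwise, let $H_i$ and $\operatorname{pen}_i$ be the functions of Section 5.1 for $s=s_i\circ\phi_t$. With $r_j=\lambda_j(\phi_t)$ and $u_j=\lambda_j(\phi)-r_j$, put

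$$
F_t(\phi)=\frac12\sum_j\bigl\{r_j^2+2r_ju_j+\chi(u_j)\bigr\}+\mu_{t+1}\sum_i\frac{2\omega_i}{\tau_i}H_i(s_i\circ\phi)+e^{2m}\sum_i\operatorname{pen}_i(s_i\circ\phi).
$$

This function is a sum of absolute values of affine functions, plus one affine function $\lambda_*$. Replace $\lambda_*$ by $|\lambda_*+K_*|-K_*$, where $K_*$ bounds $|\lambda_*|$ on $\{\|\phi\|\le L\}$. The result is at least $F_t$, and it equals $F_t$ at every feasible point. One call to the $\ell_1$-solver therefore gives $\phi_{t+1}\in\mathscr P^p$ with

$$
F_t(\phi_{t+1})\le\inf_{\phi\text{ feasible}}F_t(\phi)+\mu_{t+1}. \tag{5.3}
$$

After $T$ steps, return $\phi_T(0)+\varsigma\xi$. Here $\xi$ is a fresh standard normal vector, and $\varsigma$ is specified below.

*Feasibility.* By (5.1) and (5.2), every summand of $F_t$ is nonnegative. Lemma 5.1(c) gives $F_t(\phi_t)\le e^m+2\mu_0M_t\le2e^m$. Hence (5.3) implies

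$$
\operatorname{pen}_i(s_i\circ\phi_{t+1})\le3e^{-m}\le m^{-2}.
$$

By Lemma 5.1(b), $\phi_{t+1}$ has positive slacks. The same lemma and (5.2) give

$$
g_0+F_t(\phi_{t+1})\ge g(\phi_{t+1})+(1-2m^{-2})\,\mu_{t+1}M_{t+1}. \tag{5.4}
$$

*Progress.* Work on the event $\Omega$ of Theorem 4.2. Put $\mathcal N=\sum_i\omega_i\mathcal N_i$, so that $\mathbb E\mathcal N\le Cm^{10}$. Let $\phi^\dagger$ be the comparison point for $\phi_t$, and put $\phi'=(\phi_t+\phi^\dagger)/2$. We bound the three parts of $F_t(\phi')$.

The penalties vanish by Lemma 5.1(c). Convexity and homogeneity of $H$, together with (4.5), give

$$
2H_i(s_i\circ\phi')\le H(s_i\circ\phi_t)+m^8\tau_i\mathcal N_i .
$$

For the first part, use (5.2) and the identity $r^2+2ru+2u^2=\frac12r^2+\frac12(r+2u)^2$. As $(n+p)N4^{-m}\le\mu_{t+1}$, we obtain

$$
g_0+F_t(\phi')\le\tfrac12g(\phi_t)+\tfrac12g(\phi^\dagger)+\mu_{t+1}\bigl(1+M_t+m^8\mathcal N\bigr).
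$$

Combine this with (4.3), (5.3), (5.4), and $\varepsilon_1\mu_0\le\mu_{t+1}$:

$$
\mathcal E(\phi_{t+1})+(1-2m^{-2})\mu_{t+1}M_{t+1}\le\tfrac34\mathcal E(\phi_t)+\mu_{t+1}\bigl(3+M_t+m^8\mathcal N\bigr).
$$

Thus $P_t=\mathcal E(\phi_t)/\mu_t+M_t$ satisfies

$$
(1-2m^{-2})P_{t+1}\le P_t+3+m^8\mathcal N .
$$

We have $M_0=0$, $P_0\le1$, and $T\le m$. So on $\Omega$, every iterate satisfies

$$
\mathcal E(\phi_t)/\mu_t+M_t\le Cm^9(1+\mathcal N). \tag{5.5}
$$

*Size of the programs.* There are $Np$ variables. The forms $\lambda_j$ produce $O(mNn)$ rows with $O(mN\mathsf z)$ nonzero entries in total. A row belonging to constraint $i$ has at most $N\mathsf z_i$ nonzero entries, and $\lambda_*$ adds one row.

By Lemma 5.1(a) and the choice of $\omega_i$, step $t$ has at most $m^C(1+M_t)n$ rows and $m^C(1+M_t)\mathsf z$ nonzero entries. Building the program and evaluating $M_{t+1}$ through Lemma 5.1(b) take $m^C(1+M_t)\mathsf z$ operations.

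Take $\mathcal W=m^C(1+\max_tM_t)$, where the maximum is over the executed calls. On $\Omega$, use (5.5). Off $\Omega$, the maximum is at most $e^{c_2m}$, and $\mathbb P(\Omega^c)\le e^{-c_2m}$. Hence $\mathbb E\mathcal W\le m^C$.

Induction with Lemma 5.1(a,b) gives $\tau_i\ge3^{-t}/\Lambda$ and $\delta_Q\ge m^{-10(t+1)}$ at step $t$. So all entries are at most $e^{O(m^2)}$.

*Accuracy.* By Markov's inequality, with probability at least $1-e^{-cm}$, the event $\Omega$ occurs and the right side of (5.5) is at most $\min(e^{c_2m},e^{c_1m/4})$. In that case the run is not aborted, and

$$
\mathcal E(\phi_T)\le2\mu_0e^{-c_1m/4}\le e^{-cm}. \tag{5.6}
$$

By (2.1), (2.2), and Theorem 3.3, we can couple $\phi_T(0)$ with $X\sim\nu$ so that $\|\phi_T(0)-X\|\le\varepsilon_2$ with probability at least $1-\varepsilon_2$. Here $\varepsilon_2=e^{-c_3m}$ for an absolute constant $c_3>0$.

Take $\varsigma=\sqrt{\varepsilon_2}$. The output is then within $\varepsilon_2+\varepsilon_2/\varsigma$ of $X+\varsigma\xi$ in total variation. By Lemma 2.1, the latter is within $7\Lambda^2\varsigma\sqrt p$ of $\nu$. The sum of these errors is below $\varepsilon/2$ for large $C_0$. ∎

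### 5.3 Running time, integration, and linear extensions

Consider $\ell_1$-regression with $n'$ rows, $p'\le n'$ variables, and $\mathsf z'$ nonzero entries. Up to powers of the logarithms of the dimensions, the entries, and the inverse accuracy, randomized algorithms solve it in

- $n'p'+p'^{\,2.5}$ operations (van den Brand et al., 2021);
- $\sqrt{p'}\,(\mathsf z'+p'^{\,2})$ operations (Lee and Sidford, 2015);
- $n'^{\,2.38}$ expected operations, as a linear program in standard form (Cohen, Lee and Song, 2021).

**Theorem 5.3.** *Assume $(\mathcal P)$ and $\varepsilon\in(0,1/2]$. Count real arithmetic operations, and put $\mathsf T=\min\{np,\ \mathsf z\sqrt p\}+p^{2.5}$.*

1. *A sample with total variation error $\varepsilon$ can be produced in $\widetilde O(\mathsf T)$ expected operations. Another implementation has the same error and uses $\widetilde O(n^{2.38})$ operations with probability at least $0.99$.*
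2. *The integral $\int_\Upsilon e^{-f}$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $0.9$, in $\widetilde O(p\,\mathsf T/\varepsilon^2)$ expected operations.*

*Proof.* For the first claim, use the solvers above in Theorem 5.2. Repeat each call $O(m)$ times, and keep the point with the smallest $F_t$ among the answers and $\phi_t$. Then feasibility always holds, while (5.3) fails in some step with probability at most $e^{-m}$. This event is treated in the same way as $\Omega^c$. The first two solver bounds are linear in $\mathcal W$. For the third, apply Markov's inequality.

For the second claim, compare $\phi^*$ with its average $\overline{\phi^*}$, which is feasible. Jensen's inequality gives $\int f(\overline{\phi^*})\le\int f(\phi^*)$. Hence

$$
\|G(\gamma-\phi^*)\|\le\|G(\gamma-\overline{\phi^*})\|\le\|G\gamma\|+L .
$$

The left side is the norm of the gradient of $V(\Upsilon)$ with respect to $G\gamma$. The Gaussian Poincaré inequality yields $\operatorname{Var}(V(\Upsilon)/L^2)\le Cp$.

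Average $-g(\phi_T)/L^2$ over $Cp/\varepsilon^2$ independent runs. By Theorem 3.3, (5.6), and Chebyshev's inequality, the average is within $\varepsilon/4$ of $\log Z(\Upsilon)$ with probability at least $0.9$. Exponentiate, multiply by $(2\pi)^{p/2}$, and undo the scaling of Section 2. ∎

**Corollary 5.4.** *Consider any partial order on $p$ elements and any $\varepsilon\in(0,1/2]$. A linear extension within $\varepsilon$ of uniform in total variation can be generated in $\widetilde O(p^{2.5})$ expected real arithmetic operations. The number of linear extensions can be estimated within a factor $1\pm\varepsilon$, with probability at least $0.9$, in $\widetilde O(p^{3.5}/\varepsilon^2)$ expected operations.*

*Proof.* The order polytope $\{\upsilon\in[0,1]^p:\upsilon_i\le\upsilon_j\text{ for }i\prec j\}$ splits into simplices of volume $1/p!$, one for each linear extension (Stanley, 1986). Sorting the coordinates of a uniform point thus gives a uniform extension. Move the origin to the barycenter of one of these simplices, found by topological sorting. Then $(\mathcal P)$ holds with $f=0$, $R=O(p)$, and $\mathsf z=O(p^2)$. Apply Theorem 5.3. ∎

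**Remark 5.1 (Sharpness).** Let $n\ge3p$. Take the cube $[-1,1]^p$ with $n-2p$ redundant constraints $\langle a_i,\upsilon\rangle\le1$, all of whose entries equal $1/(2p)$. Changing any one of these entries to $10$ removes more than $40\%$ of the cube. A uniform sampler with error $0.1$ must therefore read each such entry with probability at least $0.2$. So $\Omega(np)$ expected operations are necessary. This matches Theorem 5.3 up to logarithms when also $n\ge p^{1.5}$.

## Appendix A Technical assertions

The first lemma uses the conjugation method of Combes and Thomas (1973).

**Lemma A.1.** *Let $\mathbb F$ be a bounded measurable field of positive semidefinite matrices on $\mathbb R^2$, and let $b\in\mathbb R^p$ satisfy $\|b\|\le1$. Then $(G^2+\mathbb F)r=b\,\delta_0$ has a unique solution in the Sobolev space $H^m(\mathbb R^2)$. It satisfies $\|r(z)\|\le e^{-|z|/(4m)}$.*

*Proof.* For $\theta\in\mathbb C^2$ with $|\theta|\le1/(4m)$, let $G_\theta^2$ be the operator with symbol

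$$
\{1+(k+\mathrm i\theta)\cdot(k+\mathrm i\theta)\}^m=(1+|k|^2)^m(1+\zeta)^m,\qquad|\zeta|\le|\theta|+|\theta|^2\le\frac1{3m}.
$$

Since $|(1+\zeta)^m-1|\le e^{1/3}-1<1/2$, the form of $G_\theta^2+\mathbb F$ has real part at least $\frac12\|Gu\|^2$. By the Lax–Milgram theorem, $(G_\theta^2+\mathbb F)r_\theta=b\,\delta_0$ has a unique solution, which is holomorphic in $\theta$.

On the plane, $\|u\|_\infty^2\le\|Gu\|^2/(4\pi(m-1))$. Together with $\frac12\|Gr_\theta\|^2\le\|r_\theta(0)\|$, this gives $\|r_\theta\|_\infty\le1$.

For imaginary $\theta$, uniqueness shows that $r_\theta(z)=e^{\theta\cdot z}r(z)$. By analyticity, this identity holds for all $\theta$ in the ball. For $z\ne0$, take $\theta=z/(4m|z|)$. ∎

**Lemma A.2.** *Let $h$, $U$, and $\beta$ be as in Section 3.1. Let a random vector $X$ satisfy $\mathbb E\|X\|^4\le M$ and*

$$
|\mathbb E\,\psi(X)\partial_lU(X)-\mathbb E\,\partial_l\psi(X)|\le\eta
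$$

*for all $l$ and all smooth bounded $1$-Lipschitz $\psi$. Then $W_2(X,\nu_h)\le C\beta^C(1+M)^{1/4}\eta^{1/8}$.*

*Proof.* The law $\nu_h$ is $1$-strongly log-concave with its mode in $B(\beta)$. Its fourth moment is therefore at most $C\beta^4$, and we may assume $0<\eta\le1$.

Let $q$ be the density of $Y=X+\sqrt\eta\,\xi$, with $\xi$ an independent standard normal vector. For a measurable function $u$ with $|u|\le1$, put $\psi(x)=\mathbb Eu(x+\sqrt\eta\,\xi)$. This function is smooth and $\eta^{-1/2}$-Lipschitz, and

$$
\mathbb E\,\partial_l\psi(X)=-\int u\,\partial_lq,\qquad\mathbb E\,\psi(X)\partial_lU(X)=\mathbb E\,u(Y)\partial_lU(X).
$$

Replacing $\partial_lU(X)$ by $\partial_lU(Y)$ in the last expectation costs at most $2\beta\sqrt{p\eta}$. Taking the supremum over $u$ and summing over $l$ gives

$$
\int\|\nabla q+q\nabla U\|\le C\beta^C\sqrt\eta .
$$

A $1$-strongly log-concave law satisfies $\int|F-\int F\,d\nu_h|\,d\nu_h\le C\int\|\nabla F\|\,d\nu_h$ (Bakry and Ledoux, 1996). Apply this to the density of $Y$ relative to $\nu_h$. It shows that $Y$ is within $C\beta^C\sqrt\eta$ of $\nu_h$ in total variation. A maximal coupling and the Cauchy–Schwarz inequality complete the proof. ∎

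## Conclusion

For a polytope between two known concentric balls and a convex quadratic potential, approximate sampling reduces to logarithmically many $\ell_1$-regression problems of nearly the input size in expectation. The solution of the linearly perturbed problem supplies the sample. Its value supplies the normalizing constant and also localizes the near-minimizers, which keeps the linear programs small. The hidden powers of the logarithm are large, and we have not studied bit complexity or practical performance.
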